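# Variational Bayes under Block Model Misspecification

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic block models are routinely fitted by variational Bayes (VB) to networks that have no true blocks. We find the limits of the VB posterior and of the exact posterior when the network comes from a graphon. The VB posterior is asymptotically normal, and its mean obeys a central limit theorem at rate $\sqrt n$. The same holds at every local optimum in a macroscopic neighborhood of the best labeling. The exact posterior, in contrast, is *not* asymptotically normal for a generic smooth graphon. It converges to a random infinite mixture of normals, weighted by the Gibbs measure of an explicit spin glass on a Poisson process. The gap between the evidence and its variational bound converges in distribution. As a consequence, for a generic smooth graphon, the misspecification error dominates the variational error in predicting a new network exactly when that network has $o(n)$ nodes. Our assumptions concern only the population fit.

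## 1 Introduction

A Bayesian analysis of a network often begins with a stochastic block model. Every node receives a hidden class, and the probability of an edge depends on the classes at its two ends. The posterior involves a sum over all labelings, so investigators commonly replace it with a mean-field VB approximation [11].

When the model is correct, this approximation loses nothing in the limit. The data reveal every label, and variational and exact inference both behave as if the labels were observed [1]. But a block model is usually a summary of a network whose nodes vary continuously, much as a histogram summarizes a density. Then there are no true labels to reveal.

Wang and Blei [16] studied VB in misspecified models. Assuming local asymptotic normality (LAN), they argued that the VB posterior is normal and that its predictive error is negligible next to the error of the model. They applied this theory to a block model with too few classes, and they asked whether local optima share these properties. In this paper we derive the limits for misspecified block models directly, without assuming LAN.

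**Main idea.** Suppose the adjacency matrix $A$ comes from a graphon $W$:
$$
U_1,\dots,U_n\overset{iid}{\sim}\mathrm{Unif}[0,1],\qquad A_{ij}\mid U\overset{ind}{\sim}\mathrm{Bern}(W(U_i,U_j)),\quad i<j .
$$
We fit a model with $K\ge2$ classes and parameter $\theta=(\pi,B)$:
$$
z_i\overset{iid}{\sim}\pi,\qquad A_{ij}\mid z\overset{ind}{\sim}\mathrm{Bern}(B_{z_iz_j}).
$$

For a smooth $W$, the best block approximation typically cuts $[0,1]$ into intervals. A node at distance $x/n$ from a cut prefers its own class by expected log odds of order $x$. Edge noise changes which nodes are undecided, but their number stays of order one. Relabeling one node reassigns about $n$ of the $n^2$ pairs, so it moves the estimate of $B$ by order $1/n$. This is also the posterior standard deviation of $B$.

A bounded number of nodes therefore determines the shape of the posterior. The exact posterior mixes over their labels, while VB averages the labels and returns a single normal. Thus misspecification itself creates a variational error that is absent under the true model.

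§2.1 characterizes the VB posterior and its local optima. §2.2 gives the limit of the exact posterior, which is our main result. §2.3 compares the predictive distributions. §2.4 shows that the assumptions hold for a generic smooth graphon.

**Related work.** Two lines of research meet here.

The first is the asymptotics of VB. Wang and Blei [15, 16] build on the Bernstein–von Mises theorem and its misspecified version [10]. Han and Yang [9] and Zhang and Yang [19] obtain normal limits for independent observations with local latent variables. Zhong, Mukherjee and Sen [20] bound the mean-field error in topic and mixed membership models. For correctly specified block models, see [1, 2, 12].

The second is block model fitting under misspecification. Wang and Bickel [17] prove asymptotic normality of the likelihood ratio for an underfitted block model whose best fit merges true classes; as pointed out in [21], the best fit need not be a merger. Choi and Wolfe [4] and Choi [3] bound the error of co-clustering a general graphon. Risk bounds with growing $K$ appear in [6, 18]. To our knowledge, no limit law was known for the estimates, or for either posterior, when the fitted classes are not separated.

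Our curvature condition is modeled on Pollard's condition for $k$-means [13]. Non-normal posterior limits are classical in change-point problems [7]. Examining a spin system from one of its stable states goes back at least to Tanaka and Edwards [14].

## 2 Variational Bayes in misspecified block models

Throughout, $K$ is fixed and $W$ is symmetric, measurable, and bounded away from $0$ and $1$. The prior is a symmetric Dirichlet law for $\pi$, with independent and identical beta laws for $B_{ab}$, $a\le b$. We write $\ell(w,p)=w\log p+(1-w)\log(1-p)$.

### 2.1 The VB posterior and its local optima

Mean-field VB uses the family $q(\pi)\prod_{a\le b}q(B_{ab})\prod_i q(z_i)$. Put $\tau_{ia}=q(z_i=a)$. Let $n_a$, $N_{ab}$ and $O_{ab}$ be the expected numbers under $\tau$ of nodes in class $a$, of pairs with classes $\{a,b\}$, and of edges among those pairs. Define
$$
L(\tau)=\log\int\prod_a\pi_a^{n_a}\prod_{a\le b}B_{ab}^{O_{ab}}(1-B_{ab})^{N_{ab}-O_{ab}}\,p(d\theta).
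$$
The best $q(\theta)$ given $\tau$ is the normalized integrand. We call it $q_\tau$ and denote its mean by $\theta(\tau)=(\pi(\tau),B(\tau))$. The evidence lower bound becomes
$$
\mathrm{ELBO}(\tau)=L(\tau)+\mathrm{Ent}(\tau),
$$
where Ent is entropy. For a hard labeling $z$ we have $L(z)=\log p(A,z)$ and $q_z=p(\theta\mid A,z)$.

The *VB posterior* is $q_\tau$ at a global maximizer of the ELBO. A *fixed point* is a solution of $\tau_{ia}\propto\exp\partial_{ia}L(\tau)$. These are the fixed points of coordinate ascent, and they include all local optima.

The population version of $L/n^2$ is
$$
M(\tau,B)=\frac12\iint\sum_{a,b}\tau_a(u)\tau_b(v)\,\ell(W(u,v),B_{ab})\,du\,dv,
$$
where $\tau$ now maps $[0,1]$ to the simplex.

**Assumption 1 (Unique best fit).** Up to null sets and relabeling, $M$ has a unique maximizer. It has the form $(\sigma,B^*)$ with a hard labeling $\sigma:[0,1]\to[K]$ whose classes have measures $\pi^*_a>0$.

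The pseudo-true value is $\theta^*=(\pi^*,B^*)$, and $B^*$ consists of the block averages of $W$. A node at $u$ has class degrees and class scores
$$
w_c(u)=\int_{\sigma=c}W(u,v)\,dv,\qquad h_a(u)=\int\ell\big(W(u,v),B^*_{a\sigma(v)}\big)\,dv .
$$

**Assumption 2 (Simple boundaries).** There are $r\ge0$ points $t_1,\dots,t_r\in(0,1)$ with the following properties.

1. Outside any neighborhood of these points, the margin $h_{\sigma(u)}(u)-\max_{c\ne\sigma(u)}h_c(u)$ is bounded below by a positive constant.
2. Near $t_s$, the map $u\mapsto W(u,v)$ has two derivatives, bounded uniformly in $v$.
3. The label is $a_s$ just left of $t_s$ and $b_s\neq a_s$ just right of it. Only these two labels maximize $h_c(t_s)$, and $\gamma_s:=(h_{b_s}-h_{a_s})'(t_s)>0$.

The case $r=0$ covers separated classes, such as a correct block model. If $W$ is continuous, then $r\ge K-1$.

The influence on $\theta$ of a node at $u$ with label $c$ is $\phi=(\phi^\pi,\phi^B)$, where $\phi^\pi(u,c)=e_c-\pi^*$ and
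$$
\phi^B_{ab}(u,c)=\frac{1\{c=a\}(w_b(u)-\pi_b^*B^*_{ab})+1\{c=b\}(w_a(u)-\pi^*_aB^*_{ab})}{\pi^*_a\pi^*_b}.
$$
Moving the boundary $t_s$ changes $\theta$ at the rate
$$
\dot\theta_s=(\dot\pi_s,\dot B_s)=\phi(t_s,a_s)-\phi(t_s,b_s).
$$
We treat $B$ as a vector indexed by $a\le b$. Let $V$ be the diagonal matrix with entries $\pi^*_a\pi^*_b/\{(1+1\{a=b\})B^*_{ab}(1-B^*_{ab})\}$. Put $\beta_{ss'}=\dot B_s^\top V\dot B_{s'}$ and
$$
J_{ss'}(w)=\ell(w,B^*_{a_sa_{s'}})-\ell(w,B^*_{a_sb_{s'}})-\ell(w,B^*_{b_sa_{s'}})+\ell(w,B^*_{b_sb_{s'}})+\beta_{ss'} .
$$
Finally, let $Q_{ss'}=J_{ss'}(W(t_s,t_{s'}))$ and $\Gamma=\mathrm{diag}(\gamma_s)$.

**Assumption 3 (Curvature).** The matrix $H=\Gamma-Q$ is positive definite.

To interpret it, let $\sigma_y$ be $\sigma$ with its boundaries moved to $t_s+y_s$. Since $\nabla_Bh_c(u)=V\phi^B(u,c)$, the Hessian of $y\mapsto\max_BM(\sigma_y,B)$ at zero is $-H$. So Assumption 3 says that the maximum is nondegenerate.

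We also need a convention for label switching. Let $z_i^*=\sigma(U_i)$ and $\|\tau-\tau'\|=\sum_i\|\tau_i-\tau'_i\|_{TV}$. For a small constant $\delta>0$, let
$$
\mathcal B=\{\tau:\|\tau-z^*\|\le\delta n\}.
$$
The posterior and the ELBO maximizers concentrate on the $K!$ relabelings of $\mathcal B$ (Lemma 6), and we always take the copy in $\mathcal B$. In particular, $\hat z\in\mathcal B$ denotes a posterior mode of the labels.

**Theorem 1 (The VB posterior and its mean).** *Under Assumptions 1–3, there is $\delta>0$ such that the following hold uniformly over all fixed points $\tau\in\mathcal B$.*

1. *Under $q_\tau$, the law of $\big(\sqrt n(\pi-\pi(\tau)),\,n(B-B(\tau))\big)$ converges in total variation, in probability, to $\mathcal N(0,\Sigma_\pi)\otimes\mathcal N(0,V^{-1})$. Here $\Sigma_\pi=\mathrm{diag}(\pi^*)-\pi^*\pi^{*\top}$.*
2. *The mean is asymptotically normal:*
$$
\sqrt n(\theta(\tau)-\theta^*)=n^{-1/2}\sum_i\psi(U_i)+o_P(1).
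$$
*The function $\psi$ is bounded and centered, and is given by*
$$
\begin{aligned}
\psi(u)&=\phi(u,\sigma(u))+\sum_s\dot\theta_s\,(H^{-1}\chi(u))_s,\\
\chi_s(u)&=\ell(W(t_s,u),B^*_{a_s\sigma(u)})-\ell(W(t_s,u),B^*_{b_s\sigma(u)})+\dot B_s^\top V\phi^B(u,\sigma(u)).
\end{aligned}
$$
3. *The mean $\theta(\tau)$ is within $O_P(1/n)$ of the exact posterior mean. Moreover, $\|\tau-\hat z\|=O_P(1)$ and $\log p(A)-\mathrm{ELBO}(\tau)=O_P(1)$.*

*Proof sketch.* A fixed point essentially thresholds the nodes near each boundary. The thresholds solve a linear system with matrix $H$. We use this system three times, shrinking the number of uncertain labels from $\delta n$ to about $\sqrt n$, then to $n^{0.34}$, and finally to $O_P(1)$. The full proof is in Appendices A–D. ∎

Any local optimum that gets a large enough constant fraction of the labels right therefore has the asymptotics of the global optimum. Theorem 1 also shows that the posterior of $B$ has width $1/n$, while its center fluctuates on the scale $n^{-1/2}$.

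### 2.2 The exact posterior

We first describe the limiting object. Let $(x_i,s_i,\varepsilon_i)_{i\ge1}$ be a Poisson process on $(0,\infty)\times[r]\times\{\pm1\}$, listed by increasing $x_i$. Each type $(s,\varepsilon)$ has intensity $dx/\gamma_s$. Join points $i$ and $j$ independently by edges $A_{ij}\sim\mathrm{Bern}(W(t_{s_i},t_{s_j}))$.

A point represents a node near $t_{s_i}$. Its label is $b_{s_i}$ if $\varepsilon_i=1$ and $a_{s_i}$ otherwise, and $x_i$ is the cost of switching that label. For $m\in[0,1]^{\mathbb N}$ with $\sum_i(1+x_i)m_i<\infty$, define the energy
$$
\mathcal E(m)=\sum_ix_im_i+\frac12\sum_i\beta_{s_is_i}m_i(1-m_i)-\sum_{i<j}\varepsilon_i\varepsilon_jJ_{s_is_j}(A_{ij})\,m_im_j .\tag{1}
$$
For a finite set $S$, write $\mathcal E(S)=\mathcal E(1_S)$.

Let $\mathbf P$ be the law of this random environment. Let $\mathbf P^*$ be $\mathbf P$ conditioned on the event
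$$
G=\{\mathcal E(S)>0\text{ for every finite }S\ne\emptyset\}.
$$
Define
$$
\mathcal Z=\sum_{S\text{ finite}}e^{-\mathcal E(S)},\qquad F(m)=\mathrm{Ent}(m)-\mathcal E(m),\qquad \Delta(m)=\sum_i\varepsilon_im_i\dot B_{s_i},
$$
where $\mathrm{Ent}(m)$ is the sum of the binary entropies of the $m_i$.

**Assumption 4 (Non-lattice).** For each $s$, the vector $\kappa_s=(\operatorname{logit}B^*_{b_sc}-\operatorname{logit}B^*_{a_sc})_{c\in[K]}$ has two coordinates with an irrational ratio.

Switching costs are nearly linear in integer degrees, with coefficients $\pm\kappa_s$. Assumption 4 keeps them off a lattice.

**Theorem 2 (The limits of the two posteriors).** *Suppose Assumptions 1–4 hold. Then $\mathbf P(G)>0$. Almost surely under $\mathbf P^*$, $\mathcal Z$ is finite and $F$ has a unique maximizer $m^*$. Let*
$$
\tilde\theta=\big(\sqrt n(\pi-\pi(\hat z)),\ n(B-B(\hat z))\big).
$$
*The following converge jointly in distribution, with total variation as the metric on measures and with limits under $\mathbf P^*$.*

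1. *The exact posterior of $\tilde\theta$ converges to*
$$
\mathcal N(0,\Sigma_\pi)\otimes\sum_{S}\frac{e^{-\mathcal E(S)}}{\mathcal Z}\,\mathcal N\big(\Delta(1_S),V^{-1}\big).
$$
2. *The VB posterior of $\tilde\theta$ converges to $\mathcal N(0,\Sigma_\pi)\otimes\mathcal N(\Delta(m^*),V^{-1})$.*
3. *The gap $\log p(A)-\max\mathrm{ELBO}-\log K!$ converges to $\log\mathcal Z-F(m^*)$.*

*If $r=0$, the two limits agree and the limiting gap is zero. If $r\ge1$, then almost surely the limiting gap is positive, and the limit in part 1 is at a positive total variation distance from the set of all normal laws.*

*Proof sketch.* The difficulty is that $\hat z$ depends on every edge. We fix a labeling $z$ and condition on its block counts and on the set of nodes whose switching costs lie in $[0,n^{0.4})$. The remaining randomness makes these costs nearly independent and uniform, and leaves the edges between these nodes nearly independent. This produces $\mathbf P$. Curvature shows that large sets of switches are expensive. So the further condition $\hat z=z$ has probability bounded below, and it becomes $G$ in the limit. See Appendices C and D. ∎

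When $r\geq1$, no centering or covariance rescues the Bernstein–von Mises theorem for the exact posterior. Its variational counterpart is normal only because the approximation discards the mixture. Neither posterior gives valid intervals.

**Corollary 3 (Coverage).** *Under Assumptions 1–3, suppose the $B_{ab}$ coordinate of $\psi(U_1)$ has positive variance. Then the equal-tailed credible intervals of any fixed level, exact or variational, cover $B^*_{ab}$ with probability tending to zero. If $r\ge1$ and Assumption 4 holds, this happens for at least one pair $(a,b)$.*

The variance can also be positive when $r=0$. This happens when the fit merges two true classes that have different expected degrees into some fitted class. In that case the connection probabilities converge at rate $\sqrt n$, and not at the faster rate stated in the block model corollary of [16].

### 2.3 The VB posterior predictive distribution

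Consider a new network $A'$ on $n'$ new nodes, where $n'$ may depend on $n$. Let $p_0$ be its law under $W$. Let $p^{\rm pred}_{\rm VB}$ and $p^{\rm pred}_{\rm exact}$ be the averages of $p(A'\mid\theta)$ under the two posteriors. Following [16], we compare the variational error with the misspecification error:
$$
\mathcal R_n=\frac{\|p^{\rm pred}_{\rm VB}-p^{\rm pred}_{\rm exact}\|_{TV}}{\|p_0-p^{\rm pred}_{\rm exact}\|_{TV}} .
$$

**Theorem 4 (When misspecification dominates).** *Suppose Assumptions 1–3 hold and $W(u,v)$ is not almost everywhere equal to $B^*_{\sigma(u)\sigma(v)}$. There is a constant $n_0$ such that, for $n'\ge n_0$:*

1. *$\mathcal R_n=O_P(n'/n)$. If $r=0$, then $\mathcal R_n=o_P(1)$ for every sequence $n'$.*
2. *If $r\ge1$ and Assumption 4 holds, then $\mathcal R_n\to0$ in probability if and only if $n'=o(n)$.*

*Proof sketch.* The two posteriors can be coupled at distance $O_P(1/n)$, and a network with $n'$ nodes resolves $B$ to order $1/n'$. Once $n'$ is comparable to $n$, it can tell the mixture in Theorem 2 from a normal. See Appendix E. ∎

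The dominance principle of [16] thus holds for small held-out networks. It fails for replicates of the full data, which are used in posterior predictive checks.

### 2.4 Applying the theory

Let $\mathcal W$ be the space of symmetric $C^2$ functions from $[0,1]^2$ to $(0,1)$, with the $C^2$ topology.

**Theorem 5 (Generic graphons).** *For every $K\ge2$, Assumptions 1–3 hold on an open dense subset of $\mathcal W$, and Assumptions 1–4 hold on a residual subset. On these sets $r\ge K-1$.*

The proof is in Appendix F. A countable intersection of residual sets is residual. So for a generic smooth graphon, the non-normal limit, the loss of coverage and the threshold $n'\asymp n$ all occur for every $K\ge 2$.

## 3 Discussion

In a misspecified block model, VB matches the exact posterior mean to order $1/n$ and the log evidence to order one. All nearby local optima do the same. The error that remains is carried by a bounded number of boundary nodes, and it has an explicit limit law.

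Our results assume dense networks, fixed $K$, conjugate priors and finitely many boundary points. They do not cover boundaries that are surfaces in a higher-dimensional latent space, or fits that split a set of identical nodes between two classes. These cases and the sparse regime remain open.

## References

[1] P. Bickel, D. Choi, X. Chang, H. Zhang. Asymptotic normality of maximum likelihood and its variational approximation for stochastic blockmodels. *Ann. Statist.* 41, 2013.

[2] A. Celisse, J.-J. Daudin, L. Pierre. Consistency of maximum-likelihood and variational estimators in the stochastic block model. *Electron. J. Stat.* 6, 2012.

[3] D. Choi. Co-clustering of nonsmooth graphons. *Ann. Statist.* 45, 2017.

[4] D. Choi, P. Wolfe. Co-clustering separately exchangeable network data. *Ann. Statist.* 42, 2014.

[5] J. Darroch. On the distribution of the number of successes in independent trials. *Ann. Math. Statist.* 35, 1964.

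[6] C. Gao, Y. Lu, H. Zhou. Rate-optimal graphon estimation. *Ann. Statist.* 43, 2015.

[7] S. Ghosal, J. Ghosh, T. Samanta. On convergence of posterior distributions. *Ann. Statist.* 23, 1995.

[8] P. Gruber. *Convex and Discrete Geometry.* Springer, 2007.

[9] W. Han, Y. Yang. Statistical inference in mean-field variational Bayes. arXiv:1911.01525.

[10] B. Kleijn, A. van der Vaart. The Bernstein–von Mises theorem under misspecification. *Electron. J. Stat.* 6, 2012.

[11] P. Latouche, E. Birmelé, C. Ambroise. Variational Bayesian inference and complexity control for stochastic block models. *Stat. Model.* 12, 2012.

[12] M. Mariadassou, C. Matias. Convergence of the groups posterior distribution in latent or stochastic block models. *Bernoulli* 21, 2015.

[13] D. Pollard. A central limit theorem for $k$-means clustering. *Ann. Probab.* 10, 1982.

[14] F. Tanaka, S. Edwards. Analytic theory of the ground state properties of a spin glass. I. *J. Phys. F* 10, 1980.

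[15] Y. Wang, D. Blei. Frequentist consistency of variational Bayes. *J. Amer. Statist. Assoc.* 114, 2019.

[16] Y. Wang, D. Blei. Variational Bayes under model misspecification. *NeurIPS*, 2019.

[17] Y. X. R. Wang, P. Bickel. Likelihood-based model selection for stochastic block models. *Ann. Statist.* 45, 2017.

[18] P. Wolfe, S. Olhede. Nonparametric graphon estimation. arXiv:1309.5936.

[19] Y. Zhang, Y. Yang. Bayesian model selection via mean-field variational approximation. arXiv:2312.10607.

[20] C. Zhong, S. Mukherjee, B. Sen. Variational inference for latent variable models in high dimensions. arXiv:2506.01893.

[21] Sharp penalization for stochastic block model order estimation. arXiv:2612.10641.

---

# Supplementary Material

## A Consistency and local expansions

The letters $C$ and $c_0$ denote positive constants that may change from line to line. Put
$$
\lambda=\sqrt{n\log n},\qquad\rho_n=n^{-1/2}\log n,\qquad I_s=\{i:|U_i-t_s|\le\rho_n\},\qquad I=\bigcup_sI_s .
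$$
Let $\bar A=A-\mathbb E[A\mid U]$. For $i\in I$, let $D_i\in\mathbb Z^K$ count the neighbors of $i$ outside $I$, by class under $z^*$. Let $O^\circ_{ab}$ count the edges between classes $a,b$ with both ends outside $I$.

We work on an event $\Omega_n$ of probability tending to one, on which the following hold.

- Every node has $nw_c(U_i)+O(\lambda)$ neighbors in class $c$ of $z^*$, and $\theta(z^*)=\theta^*+O(\lambda/n)$.
- Every interval of length $l$ contains $nl+O(\lambda)$ of the $U_i$.
- Each $I_s$ has $\sqrt n\log n+O(n^{1/4}\log n)$ nodes on either side of $t_s$.
- $|D_i-\mathbb E[D_i\mid U]|\le C\lambda$ for all $i\in I$, and $|O^\circ-\mathbb E[O^\circ\mid U]|\le n\log n$.
- $\|\bar A\|_{op}\le C\sqrt n$ and $\|\bar A_{II}\|_{op}\le C\sqrt{|I|}$.

These follow from the Hoeffding, Bernstein and Dvoretzky–Kiefer–Wolfowitz (DKW) inequalities, and the standard norm bound for symmetric matrices with independent, bounded, centered entries. We also include in $\Omega_n$ the high-probability events in the proofs of Lemmas 6 and 8.

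**Lemma 6.** *For every $\delta>0$ there is $c_0>0$ such that, with probability tending to one, $L(\tau)\le L(z^*)-c_0n^2$ for all $\tau$ outside the relabelings of $\mathcal B$.*

*Proof.* Sort the nodes by $U_i$, and view $A$, $\tau$ and $z^*$ as step functions. The step function $W(U_i,U_j)$ converges to $W$ in $L^1$, in probability. This is clear for continuous $W$ and follows in general by $L^1$ approximation. Likewise $z^*\to\sigma$ in $L^1$. With the bound on $\bar A$, we get $A\to W$ in cut norm.

Stirling's formula gives
$$
L(\tau)=\sum_{a\le b}N_{ab}\,\ell(O_{ab}/N_{ab},O_{ab}/N_{ab})+O(n).
$$
The summand is uniformly continuous after scaling by $n^2$. Hence $L(\tau)/n^2=\sup_BM(\tau,B)+o_P(1)$ uniformly in $\tau$.

The set of population labelings is weakly compact. The map $\tau\mapsto\sup_BM(\tau,B)$ is weakly continuous, because $W$ is a compact kernel. So is the distance $\int(1-\tau_{\sigma(u)}(u))\,du$ to $\sigma$. The claim follows from Assumption 1. ∎

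Entropy is at most $n\log K$. So the ELBO maximizers, the posterior modes, and all but $e^{-c_0n^2}$ of the posterior mass lie in these relabelings.

Let $\mathcal C_\rho$ be the cube of all $\tau$ obtained from $z^*$ by moving mass between $a_s$ and $b_s$ at nodes with $|U_i-t_s|\le\rho$. For such a node put
$$
s_i=s,\qquad f_i=\tau_{ia_s},\qquad g_i(\tau)=\partial_{ib_s}L(\tau)-\partial_{ia_s}L(\tau).
$$

**Lemma 7.** *There is $\delta_0>0$ such that the following hold on $\Omega_n$. If $k=\|\tau-z^*\|+\lambda\le\delta_0n$, then*
$$
\theta(\tau)=\theta^*+O(k/n),\qquad\partial_{ia}L(\tau)=nh_a(U_i)+O(k).\tag{2}
$$
*If $\lambda/n\le\rho\le\delta_0/C$, $\tau,\tau'\in\mathcal C_\rho$ and $\mu=f'-f$, then*
$$
n(\theta(\tau')-\theta(\tau))=\sum_j\mu_j\dot\theta_{s_j}+O(\rho\|\mu\|_1),\tag{3}
$$
$$
g_i(\tau')-g_i(\tau)=-\sum_{j\ne i}J_{s_is_j}(A_{ij})\mu_j-\beta_{s_is_i}\mu_i+O(\rho\|\mu\|_1+1/n).\tag{4}
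$$

*Proof.* Moving unit mass at one node changes $n_a$ by $O(1)$ and changes $N_{ab},O_{ab}$ by $O(n)$. This gives the first part of (2). The parameters of $q_\tau$ are then of order $n$ for $\pi$ and $n^2$ for $B$. Differentiating $L$ and expanding the digamma function gives
$$
\partial_{ia}L(\tau)=\log\pi_a(\tau)+\sum_{j\ne i}\sum_c\tau_{jc}\,\ell(A_{ij},B_{ac}(\tau))+O(1/n).\tag{5}
$$
The second part of (2) follows.

On $\mathcal C_\rho$, for every movable node $i$,
$$
\theta(\tau)=\theta^*+O(\rho),\qquad\sum_jA_{ij}\tau_{jc}=nw_c(t_{s_i})+O(n\rho).\tag{6}
$$
Differentiating the Dirichlet and beta means gives $n\,\partial\theta/\partial f_j=\dot\theta_{s_j}+O(\rho)$, which is (3).

Now express $g_i$ through the main terms of (5). At fixed $\theta$, its derivative in $f_j$ is $-J_{s_is_j}(A_{ij})+\beta_{s_is_j}+O(\rho)$ for $j\ne i$, and zero for $j=i$. Its gradient in $B$ is $-n(V\dot B_{s_i}+O(\rho))$, and its gradient in $\pi$ is $O(1)$. The chain rule gives (4). ∎

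The proofs of (3) and (4) use only (6). We will need this when we resample the data.

## B Localization

Call $\tau\in\mathcal B$ *nearly stable* if $\tau_{ia}\le n^{-10}$ whenever $\partial_{ia}L(\tau)<\max_b\partial_{ib}L(\tau)-\log^2n$. Fixed points are nearly stable.

By (5), one label change alters the gradient by $O(1)$. So a hard labeling in $\mathcal B$ that is not nearly stable has a neighbor whose $L$ is larger by $\frac12\log^2n$. Such labelings have total posterior mass at most $nKe^{-(\log^2n)/2}$. In particular, posterior modes are nearly stable.

Moving a total mass $O(n^{-9})$ changes $L$, $\nabla L$, Ent and $n\theta$ by $o(1)$. We say that $\tau$ *lies in* a cube if it does so after discarding such a mass and renormalizing each row. Put $\mathcal C=\mathcal C_{\rho_n}$, and define
$$
y_s(\tau)=\sum_{i:s_i=s}(f_i-f_i^*),
$$
where $f^*$ corresponds to $z^*$. Also define
$$
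Z_s=\sum_j\big[\ell(W(t_s,U_j),B^*_{a_sz_j^*})-\ell(W(t_s,U_j),B^*_{b_sz^*_j})\big]+n\dot B_s^\top V(B(z^*)-B^*).
$$
The summands are centered, because $h_{a_s}(t_s)=h_{b_s}(t_s)$. So $Z=O(\lambda)$ with high probability.

**Lemma 8.** *For small enough $\delta$, on $\Omega_n$, every nearly stable $\tau$ lies in $\mathcal C$, and:*

1. *$y(\tau)=H^{-1}Z+O(n^{0.34})$.*
2. *Any two nearly stable points are within distance $O(n^{0.34})$.*
3. *An interval of length $l$ contains at most $l/\gamma_s+O(n^{0.34})$ of the values $g_i(\tau)$, $i\in I_s$. Equality holds for intervals inside $[-\sqrt n,\sqrt n]$.*

*Proof. Step 1: from $\delta n$ to $\lambda$.* Let $k=\|\tau-z^*\|+\lambda$. By Assumption 2, the margin grows at least linearly away from the $t_s$, and all other labels trail $a_s,b_s$ by a constant near $t_s$. So (2) shows that $\tau$ lies in $\mathcal C_\rho$ with $\rho=Ck/n$. If $r=0$ we are done.

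This cube has $O(k)$ movable nodes. Let $J'_{ss'}$ be the slope of the affine function $J_{ss'}$. By (2) at $z^*$ and (4), a node with $s_i=s$ has
$$
g_i(\tau)=n\gamma_s(U_i-t_s)-(Qy)_s-\xi_i+O(\lambda+k^2/n),\qquad\xi_i=\sum_jJ'_{s_is_j}\bar A_{ij}(f_j-f_j^*).
$$
The operator norm bound gives $\|\xi\|_2^2\le Cnk\le Ck^3/\log n$. Put $\epsilon_n=(\log n)^{-1/3}$. Then only $O(\epsilon_nk)$ nodes have $|\xi_i|>\epsilon_nk$.

Let $k'=\lambda+k^2/n+\epsilon_nk$. Near stability gives
$$
f_i=1\{U_i<t_s+(Qy)_s/(n\gamma_s)\}
$$
up to a total error $O(k')$. These thresholds lie within $\rho$ of the $t_s$ if the constant in $\rho$ is large. Counting nodes yields
$$
y_s=(Qy)_s/\gamma_s+O(k'),\qquad k=O(|y|+k').
$$
Since $H$ is invertible, $k=O(k')$, with a constant that does not depend on $\delta$. For small $\delta$ this forces $k=O(\lambda)$. Thus $\rho<\rho_n$, and $\tau$ lies in $\mathcal C$.

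*Step 2: a finer expansion.* For $i\in I_s$ put
$$
v_i=n\gamma_s(U_i-t_s)+\kappa_s^\top(D_i-\mathbb E[D_i\mid U]).
$$
In (5) at $z^*$, expand $B(z^*)$ about $B^*$, and write
$$
A_{ij}=W(t_s,U_j)+(U_i-t_s)\,\partial_1W(t_s,U_j)+\bar A_{ij}+O(\rho_n^2).
$$
By Hoeffding's inequality, $\sum_j\kappa_{s,z_j^*}\partial_1W(t_s,U_j)=n\gamma_s+O(\lambda)$. Together with (4), this gives
$$
g_i(\tau)=v_i-(Z+Qy)_s+\xi_i'+O(\log^2n).\tag{7}
$$
Here $\xi'$ collects the terms involving $\bar A_{II}$, so $\|\xi'\|_2=O(|I|)$. Hence $|\xi'_i|\le n^{0.34}$ for all but $O(n^{0.34})$ nodes.

*Step 3: counting the $v_i$.* Condition on the sets $I_s$ and on $(U_j)_{j\notin I}$. The $v_i$, $i\in I_s$, are then i.i.d., and the first term of $v_i$ is uniform on $[-\gamma_s\sqrt n\log n,\gamma_s\sqrt n\log n]$.

Given $U_i$, the Berry–Esseen theorem puts the second term within Kolmogorov distance $O(\rho_n)$ of a centered normal. The variance of this normal is of order $n$ and can be taken not to depend on $U_i$. By DKW, with high probability and uniformly in $|x|\le\frac12\gamma_s\sqrt n\log n$,
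$$
\#\{i\in I_s:v_i<x\}-\#\{i\in I_s:U_i<t_s\}=x/\gamma_s+O(n^{1/4}\log n).\tag{8}
$$
Convolution does not increase the maximum of a density. So every interval of length $l$ contains at most $l/\gamma_s+O(n^{1/4}\log n)$ of the $v_i$.

Since $Z+Qy=O(\lambda)$, these counts and (7) prove part 3. They also give $f_i=1\{v_i<(Z+Qy)_s\}$ up to a total error $O(n^{0.34})$. By (8), $\Gamma y=Z+Qy+O(n^{0.34})$, which is part 1. So the thresholds of any two nearly stable points differ by $O(n^{0.34})$, and part 2 follows. ∎

## C The network seen from the posterior mode

Assume $r\ge1$; otherwise $\mathcal C$ is a single point. From now on, $\hat z$ is the lexicographically first maximizer of $L$ over the vertices of $\mathcal C$. On $\Omega_n$ it is a posterior mode, by Lemmas 6 and 8.

Fix a vertex $z$. For $i\in I$, let $\varepsilon_i=1$ if $z_i=b_{s_i}$ and $\varepsilon_i=-1$ otherwise. For $m\in[0,1]^I$, let $z^m\in\mathcal C$ put mass $m_i$ on the other label of node $i$. Define
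$$
\mathcal E_n(m)=L(z)-L(z^m),\qquad x_i=\mathcal E_n(e_i),\qquad|m|=\sum_im_i .
$$
The *environment of $z$* consists of the costs $x_i$ in increasing order, the types $(s_i,\varepsilon_i)$, and the edges within $I$. Environments converge if their first $k$ points, and the edges among them, converge for every $k$.

We have $\partial_i\mathcal E_n(m)=\varepsilon_ig_i(z^m)$. Integrating (4) gives $x_i=\varepsilon_ig_i(z)-\beta_{s_is_i}/2+O(\rho_n)$. With $\mathcal E$ defined by (1) from this environment, it follows that
$$
\partial_i\mathcal E_n(m)=\partial_i\mathcal E(m)+O(\rho_n(1+|m|)),\qquad\mathcal E_n(m)=\mathcal E(m)+O(\rho_n(|m|+|m|^2)).\tag{9}
$$

Put $R=\lfloor n^{0.4}\rfloor$ and $\Lambda_x=\{i\in I:x_i<x\}$. Let $\nu_{s\varepsilon}(x)$ count the nodes of type $(s,\varepsilon)$ in $\Lambda_x$. Let $\Xi_{ij}=A_{ij}-W(t_{s_i},t_{s_j})$ for $i\ne j$, with $\Xi_{ii}=0$, and put
$$
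\|\Xi\|_S=\max_{u,v\in[-1,1]^S}u^\top\Xi v .
$$
For a small constant $\eta$ and a number $T\ge0$, consider three conditions:
$$
\begin{aligned}
&\text{(R1)}\quad\nu_{s\varepsilon}(x)\le(1+\eta)x/\gamma_s+T&&\text{for all }x>0\text{ and all types},\\
&\text{(R2)}\quad\|\Xi\|_{\Lambda_x}\le\eta x^2+T&&\text{for all }x>0,\\
&\text{(R3)}\quad\nu_{s\varepsilon}(x)\ge(1-\eta)x/\gamma_s-T&&\text{for }0<x\le R\text{ and all types}.
\end{aligned}
$$

**Lemma 9.** *The following hold for small enough $\eta$ and large $n$. Suppose all $x_i\ge0$, and that (9), (R1) and (R2) hold.*

1. *For every $S\subset I$, with $X=\sum_{i\in S}x_i$,*
$$
\mathcal E_n(S)\ge c_0X-C(1+T)|S|\qquad\text{and}\qquad\mathcal E_n(S)\ge c_0X-C(1+T)^2 .
$$
2. *Suppose (R3) also holds. If $|m|=O(n^{0.34})$ and $\operatorname{logit}m_i=-\partial_i\mathcal E_n(m)+O(1)$ for all $i$, then $m_i\le C_Te^{-x_i}$ for all $i$.*

*Proof.* Constants in this proof do not depend on $\eta$ or $T$, except for $C_T$.

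*Part 1.* Let $S$ have $k\ge1$ nodes, of which $k_{s\varepsilon}$ have type $(s,\varepsilon)$. Put $y_s=k_{s+}-k_{s-}$. By (1) and (9),
$$
\mathcal E_n(S)=X-\tfrac12y^\top Qy+O(\|\Xi\|_S+k+\rho_nk^2).
$$
By (R1), the $j$th smallest cost of type $(s,\varepsilon)$ is at least $\gamma_s(j-T)/(1+\eta)$. Put $X'=X+CTk$. Summing over $j$ gives
$$
\tfrac12y^\top\Gamma y\le\tfrac12\sum_{s,\varepsilon}\gamma_sk_{s\varepsilon}^2\le(1+\eta)X',\qquad k^2\le CX'.
$$
Take $x=\eta^{-1/3}\sqrt{X'}$. At most $X/x$ nodes of $S$ lie outside $\Lambda_x$. So (R2) gives
$$
\|\Xi\|_S\le\eta x^2+T+2kX/x\le C\eta^{1/3}X'+T .
$$
By Assumption 3, $Q\preceq(1-c_1)\Gamma$ for some $c_1\in(0,1)$. For small $\eta$ we obtain
$$
\mathcal E_n(S)\ge X-(1-c_1/2)X'-C(k+T),
$$
which is the first bound. The second follows from $k\le C(\sqrt X+T)$.

*Part 2.* Put $k=|m|$ and $y_s=\sum_{s_i=s}\varepsilon_im_i$. By (9),
$$
\operatorname{logit}m_i=-x_i+\varepsilon_i(Qy)_{s_i}+\xi_i+O(1),\qquad\xi_i=\sum_j\varepsilon_i\varepsilon_jJ'_{s_is_j}\Xi_{ij}m_j .
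$$
The two middle terms are $O(k)$, so it suffices to bound $k$. Suppose $k$ is large in terms of $T$ and $\eta$, and take $x=Ck\le R$.

Outside $\Lambda_x$ we have $m_i\le e^{-x_i/2}$, and these values sum to $O(1+T)$ by (R1). So (R2) gives $\sum_{i\in\Lambda_x}|\xi_i|=O(\eta k^2)$. Hence $|\xi_i|\le\sqrt\eta\,k$ for all but $O(\sqrt\eta\,k)$ nodes of $\Lambda_x$. By (R1) and (R3), the mass of $m$ on type $(s,\varepsilon)$ is
$$
\max\{\varepsilon(Qy)_s,0\}/\gamma_s+O(\sqrt\eta\,k).
$$
Subtracting the two signs gives $Hy=O(\sqrt\eta\,k)$. Adding over all types then gives $k=O(\sqrt\eta\,k)$, which is impossible for small $\eta$. ∎

We fix $\eta$ from now on. We also need a flatness property. Let $Y$ be a sum of $N$ independent Bernoulli variables with probabilities bounded away from $0$ and $1$. Then
$$
\Big|\log\frac{P(Y=k+1)}{P(Y=k)}\Big|\le\frac{C(|k-\mathbb EY|+1)}{N}\qquad\text{for }|k-\mathbb EY|\le c_0N.\tag{10}
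$$
To see this, tilt the law by $e^{tY}$ so that its mean is $k$. This takes $|t|\le C|k-\mathbb EY|/N$. When a sum of independent Bernoulli variables has an integer mean, that mean is a mode [5]. So $P(Y=k\pm1)e^{\pm t}\le P(Y=k)$. Applying this at $k$ and $k+1$ gives (10).

**Lemma 10 (Resampling).** *Condition on $U$. For each vertex $z$ there is a family of disjoint events, called cells, that covers $\Omega_n\cap\{\hat z=z\}$. On each cell, all $x_i\ge0$ and (9) holds. Uniformly over $U$, $z$ and cells $\alpha$, for large $n$:*

1. *Given $\alpha$, (R1)–(R3) hold with probability tending to one as $T\to\infty$.*
2. *For every large constant $x_0$ there is $p>0$ such that, given $\alpha$, with probability at least $p$ we have $\min_ix_i\ge x_0$ and (R1), (R2) hold with $T=0$.*
3. *Under Assumption 4, the law of the environment of $z$ given $\alpha$ converges to $\mathbf P$.*

*Proof. Step 1: the cells.* Given $U$, the entries of $A_{II}$, $D$ and $O^\circ$ are independent, and they determine $L$ on $\mathcal C$. Let $d_i\in\mathbb Z^K$ count all neighbors of $i\in I$, by class under $z$. We use the triangular change of variables
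$$
(A_{II},D,O^\circ)\longleftrightarrow(A_{II},d,O(z)).
$$
The cost $x_i$ is a function of $O(z)$ and $d_i$ alone. Suppose $\theta(z)=\theta^*+O(\rho_n)$. Differentiating the beta integrals shows that the gradient of $x_i$ in $d_i$ is $\varepsilon_i\kappa_{s_i}+O(\rho_n)$ throughout $[0,n]^K$. Since $\gamma_s>0$, we can fix a coordinate $c(s)$ with $\kappa_{s,c(s)}\ne0$.

Take a reference outcome in $\Omega_n\cap\{\hat z=z\}$, and let $\Lambda=\Lambda_R$. Its cell is the event that $0\le x_i<R$ for all $i\in\Lambda$ and that the following keep their reference values:

- the block counts $O(z)$;
- the entries of $A_{II}$ outside $\Lambda\times\Lambda$;
- $d_i$ for $i\in I\setminus\Lambda$;
- $\lfloor d_{ic}/R\rfloor$ for $i\in\Lambda$ and $c\ne c(s_i)$.

The costs outside $\Lambda$ are constant on the cell, so $\Lambda_R=\Lambda$ throughout it. Hence two cells for the same $z$ are equal or disjoint.

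In the new variables, the cell is a product. The edges $A_{\Lambda\Lambda}$ are free, and each $d_i$ with $i\in\Lambda$ ranges over a set $\mathcal D_i$ of diameter $O(R)$. So (6) holds on the cell with $\rho=\rho_n$, and (9) follows.

At the reference outcome, $x_i=\varepsilon_ig_i(z)+O(1)\ge0$. By Lemma 8, the following therefore hold on the whole cell:
$$
\nu_{s\varepsilon}(R)=(1+o(1))R/\gamma_s,\qquad\nu_{s\varepsilon}(x)\le(1+o(1))x/\gamma_s\quad(x\ge R).\tag{11}
$$

*Step 2: the conditional law.* A point of the cell has probability proportional to
$$
P(A_{\Lambda\Lambda})\cdot\prod_{i\in\Lambda}P(D_i)\cdot P(O^\circ),
$$
where each factor is a mass function evaluated at that point. Across the cell, each $D_i$ varies by $O(R)$ and $O^\circ$ varies by $O(R^2)$. By (10), $\log P(D_i)$ varies by $O(R\lambda/n)=o(1)$, and $\log P(O^\circ)$ varies by $O(R^2\log n/n)=o(1)$.

At fixed $d$, toggling one edge within $\Lambda$ changes two of the $D_i$, and $O^\circ$, by one unit each. These observations give two facts.

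(a) Given $A_{\Lambda\Lambda}$, the law of $d$ has density $1+o(1)$ with respect to a product law. Each factor of this product has density $1+o(1)$ with respect to the uniform law on $\mathcal D_i$.

(b) Given $d$ and all the other edges within $\Lambda$, the edge $ij$ is present with probability $W(t_{s_i},t_{s_j})+o(1)$.

*Step 3: the costs.* Within distance $O(R)$ of $\mathcal D_i$ we have $x_i=\text{const}+\varepsilon_i\kappa_s^\top d_i+o(1)$, where $s=s_i$, because $R\rho_n\to0$. Fix all coordinates of $d_i$ except $c(s)$. The number of values of that coordinate that put $x_i$ in a given subinterval of $[0,R)$ of length $l$ is $l/|\kappa_{s,c(s)}|+O(1)$. So, under the product law in (a),
$$
P(x_i<x)=(1+o(1))(x+O(1))/R,\qquad 0<x\le R.\tag{12}
$$

Under Assumption 4, another coordinate of $\kappa_s$ has an irrational ratio to $\kappa_{s,c(s)}$. Average over the $R$ consecutive values of the corresponding coordinate of $d_i$. Weyl's equidistribution theorem, which is uniform in the starting point, improves the error $O(1)$ to $o(1)$ for each fixed interval. Such an interval then has probability $(l+o(1))/R$.

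By (11) and the Poisson limit theorem, the costs and types converge to the Poisson process of §2.2. By (b), the edges have the stated independent limit. This proves part 3.

*Step 4: the bounds.* Let $x\in[x_0,R]$ be an integer, with $x_0$ large. By (a), (11), (12) and Chernoff's bound, all $\nu_{s\varepsilon}(x)$ lie within a factor $1\pm\eta/2$ of $x/\gamma_s$, except with probability $Ce^{-c_0x}$.

Given such a $d$, reveal the edges within $\Lambda_x$ one at a time. By (b) and Azuma's inequality, $u^\top\Xi v\le\eta x^2/4$ for fixed sign vectors $u,v$, except with probability $e^{-c_0x^2}$. There are at most $4^{Cx}$ pairs of sign vectors. A union bound and monotonicity in $x$ now give (R1)–(R3) with $T=0$ on $[x_0,R]$, except with probability $Ce^{-c_0x_0}$.

For $x>R$, (R1) follows from (11). The reference matrix $\Xi^0$ satisfies
$$
\|\Xi^0\|_{\Lambda_x}\le C\sqrt{|I|}\,x+C\rho_nx^2=o(x^2).
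$$
It agrees with $\Xi$ outside $\Lambda\times\Lambda$, so $\|\Xi\|_{\Lambda_x}\le\|\Xi\|_\Lambda+o(x^2)$. This gives (R2). For $x<x_0$, monotonicity gives all three conditions with $T=Cx_0^2$. This proves part 1.

Finally, $\min_ix_i\ge x_0$ has probability at least $e^{-Cx_0}$, by (11) and (12). Conditioning on this event preserves the product form in (a), lowers the probabilities in (12), and leaves (b) unchanged. So (R1) and (R2) still hold for $x\ge x_0$ with $T=0$, with probability at least $1/2$. For $x<x_0$ they are now trivial. This proves part 2. ∎

We record a consequence of Lemma 9. Suppose a sequence of environments with nonnegative costs converges, and satisfies (9), (R1) and (R2) with bounded $T$. Then $x_i\ge c_0i-C_T$, and $\mathcal E_n(S)$ converges to the limiting energy $\mathcal E(S)$ for each finite $S$. Lemma 9.1 and dominated convergence give
$$
\sum_S(1+|S|)\,\big|e^{-\mathcal E_n(S)}-e^{-\mathcal E(S)}\big|\to0,\qquad\sum_S(1+|S|)\,e^{-\mathcal E_n(S)}\le C_T.\tag{13}
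$$
The second bound does not need convergence.

**Lemma 11.** *Under Assumptions 1–3, the environment of $\hat z$ satisfies (R1)–(R3) with $T=O_P(1)$. If Assumption 4 also holds, then $\mathbf P(G)>0$ and this environment converges in law to $\mathbf P^*$.*

*Proof.* Given $U$, the events $\alpha\cap\{\hat z=z\}$ are disjoint as $z$ and $\alpha$ vary, and they cover $\Omega_n$. So it suffices to prove the claims conditionally on each of them, uniformly.

Take $x_0$ large. On the event in Lemma 10.2, Lemma 9.1 gives $\mathcal E_n(S)>0$ for all $S\ne\emptyset$, so $\hat z=z$. Hence $P(\hat z=z\mid\alpha)\ge p$. The first claim now follows from Lemma 10.1.

For the second, take any sequence of cells. By Lemma 10 and Skorokhod's representation, we may assume along a subsequence that the environments converge almost surely, with $T$ bounded. Under $\mathbf P$, almost surely no nonempty set has zero energy. By (13), only finitely many sets can have energy at most zero. Therefore $1\{\hat z=z\}\to1_G$ almost surely. It follows that $\mathbf P(G)\ge p$, and that the law given $\alpha\cap\{\hat z=z\}$ converges to $\mathbf P^*$. The sequence of cells was arbitrary, so the convergence is uniform. ∎

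This argument also shows that $\mathcal Z<\infty$ almost surely under $\mathbf P$.

## D Proofs of Theorems 1 and 2 and Corollary 3

*Proof of Theorem 1.* Let $\tau\in\mathcal B$ be a fixed point. By Lemma 8 and (2), $\theta(\tau)\to\theta^*$ uniformly. Part 1 is then the normal approximation to Dirichlet and beta densities, which follows from Stirling's formula and Scheffé's lemma.

By (3) and Lemma 8,
$$
\theta(\tau)=\theta(z^*)+n^{-1}\sum_s\dot\theta_s(H^{-1}Z)_s+O(n^{-0.66}).
$$
The Hoeffding decomposition of the block counts gives
$$
\theta(z^*)-\theta^*=n^{-1}\sum_i\phi(U_i,\sigma(U_i))+O_P(1/n).
$$
Hence $Z=\sum_i\chi(U_i)+O_P(1)$, and part 2 follows.

By Lemma 8, we may write $\tau=\hat z^m$ up to negligible mass, with $|m|=O(n^{0.34})$. The fixed point equation gives $\operatorname{logit}m_i=-\partial_i\mathcal E_n(m)+o(1)$. Lemmas 9.2 and 11 yield
$$
m_i\le C_Te^{-x_i},\qquad x_i\ge c_0i-C_T,\qquad T=O_P(1).\tag{14}
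$$
So $|m|$, $\mathcal E_n(m)$ and $\mathrm{Ent}(m)$ are $O_P(1)$.

The exact posterior of the labels, taken in $\mathcal B$, puts mass $1-O(n^{-10})$ on the vertices of $\mathcal C$. Its weights there are proportional to $e^{-\mathcal E_n(S)}$. Thus
$$
\begin{aligned}
\log p(A)&=\log K!+L(\hat z)+\log\sum_Se^{-\mathcal E_n(S)}+o(1),\\
\mathrm{ELBO}(\tau)&=L(\hat z)+\mathrm{Ent}(m)-\mathcal E_n(m)+o(1).
\end{aligned}\tag{15}
$$
Their difference is $O_P(1)$ by (13). By (3), (13) and (14), both $\theta(\tau)$ and the exact posterior mean equal $\theta(\hat z)+O_P(1/n)$. This proves part 3. ∎

*Proof of Theorem 2.* If $r=0$, then $\mathcal C=\{z^*\}$, and the claims follow from Theorem 1 and (15). Let $r\ge1$.

Let $P_m$ be the law of a random set that contains each $i$ independently with probability $m_i$. From (1),
$$
\log\mathcal Z-F(m)=\mathrm{KL}\big(P_m\,\|\,e^{-\mathcal E}/\mathcal Z\big)+\frac12\sum_i\beta_{s_is_i}m_i(1-m_i).\tag{16}
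$$
So $\sup F$ is finite. Under $\mathbf P$, the cost $x_i$ has a density given the rest of the environment. As a function of $x_i$, $\sup F$ is convex, and hence differentiable almost everywhere. Where it is differentiable, its derivative equals $-m_i$ for every maximizer $m$. So there is almost surely at most one maximizer.

By Lemma 11, we may assume along subsequences that the environment of $\hat z$ converges almost surely, with $T$ bounded. Up to negligible mass, the exact posterior of $\theta$ is the mixture of the laws $q_z$ over $z=\hat z^{1_S}$, with weights proportional to $e^{-\mathcal E_n(S)}$. By (3) and the normal approximation, the component indexed by $S$ converges to $\mathcal N(0,\Sigma_\pi)\otimes\mathcal N(\Delta(1_S),V^{-1})$. The weights converge by (13). This proves part 1.

Let $m^{(n)}$ correspond to the global ELBO maximizer. By (14), the sequence has coordinatewise limit points $m$. By (9) and dominated convergence, $\mathrm{Ent}(m^{(n)})-\mathcal E_n(m^{(n)})\to F(m)$ along the corresponding subsequence. Optimality gives $F(m)\ge F(m')$ for every finitely supported $m'$, and then for every $m'$ by truncation.

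So $m$ is the unique maximizer $m^*$, and $m^{(n)}\to m^*$ in $\ell^1$. Parts 2 and 3 follow from (3) and (15).

For the last assertion, we show that $\dot B_s\ne0$. Suppose $\dot B_s=0$. Write $a=a_s$ and $b=b_s$, and drop the stars. The coordinates of $\dot B_s$ give $B_{ac}=B_{bc}$ for $c\notin\{a,b\}$, and
$$
w_a(t_s)=\pi_aB_{aa},\qquad w_b(t_s)=\pi_bB_{bb},\qquad\pi_a(B_{aa}-B_{ab})=\pi_b(B_{bb}-B_{ab}).
$$
The tie $h_a(t_s)=h_b(t_s)$ becomes
$$
\pi_a\mathrm{KL}(B_{aa}\|B_{ab})=\pi_b\mathrm{KL}(B_{bb}\|B_{ab}),
$$
where KL is the Bernoulli divergence. By strict convexity, $\mathrm{KL}(p\|B_{ab})/(p-B_{ab})$ is strictly increasing in $p$. So $B_{aa}=B_{bb}$. Then $\kappa_{s,a}=-\kappa_{s,b}$ and the other coordinates of $\kappa_s$ vanish, which contradicts Assumption 4.

Thus $\beta_{ss}>0$. Also $0<m_i^*<1$, because entropy has infinite slope at $0$ and $1$. So the gap (16) is positive.

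The mixing law in part 1 is discrete with infinitely many atoms. By Cramér's decomposition theorem, its convolution with a normal law is not normal. The normal laws, including degenerate ones, form a closed set, so the distance to that set is positive. ∎

*Proof of Corollary 3.* By (3), (13) and (14), the endpoints of the interval are $B_{ab}(\hat z)+O_P(1/n)$. Meanwhile $\sqrt n(B_{ab}(\hat z)-B^*_{ab})$ has a nondegenerate normal limit. This proves the first claim.

For the second, note that $\chi(t_s-)-\chi(t_s+)=Qe_s$. Let $\dot B$ be the matrix with columns $\dot B_s$. The $B$ part of $\psi$ therefore jumps at $t_s$ by
$$
\dot B(e_s+H^{-1}Qe_s)=\dot BH^{-1}\Gamma e_s .
$$
Since $\dot B\ne0$ and $H^{-1}\Gamma$ is invertible, one of these jumps is nonzero. ∎

## E Proof of Theorem 4

*The denominator.* Suppose $W$ and $B^*_{\sigma(u)\sigma(v)}$ generate the same law for every network size. Then they have the same cycle densities, hence the same nonzero spectrum and the same $L^2$ norm. The second kernel is an orthogonal projection of the first, so they are equal. This case is excluded.

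So the two laws differ at some size $n_0$. The posterior concentrates at $\theta^*$, and total variation is nondecreasing in $n'$. Hence, for $n'\ge n_0$, the denominator lies in $[c_0,1]$ with probability tending to one.

*The upper bound.* Represent Dirichlet and beta variables as normalized gamma variables. Raising one shape parameter by $t$ moves the variable by at most $2t$ divided by the total shape, in expected $\ell^1$ distance. So for $\tau,\tau'\in\mathcal C$, the laws $q_\tau$ and $q_{\tau'}$ can be coupled at expected distance $O(\|\tau-\tau'\|/n)$. By (13) and (14), the two posteriors can be coupled at expected distance $O_P(1/n)$.

If the entries of $B$ and $B'$ are bounded away from $0$ and $1$, then coupling the labels and applying Pinsker's inequality to the edges gives
$$
\|p(\cdot\mid\theta)-p(\cdot\mid\theta')\|_{TV}\le Cn'|\theta-\theta'|.
$$
The remaining values of $B$ have exponentially small posterior mass. This proves $\mathcal R_n=O_P(n'/n)$. If $r=0$, the two posteriors merge in total variation by Theorem 2, so the numerator vanishes for every $n'$.

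*The lower bound.* By monotonicity in $n'$ and passage to a subsequence, it suffices to treat $n'=\lfloor c_0n\rfloor$. Assume that the convergence in Theorem 2 is almost sure and that $\theta(\hat z)\to\theta^*$. Fix such a realization.

The rows of $B^*$ are distinct, by Assumption 2.1. So are the rows of $B^*\mathrm{diag}(\pi^*)B^*$, because its quadratic form is positive at $e_a-e_b$. By Hoeffding's inequality, $(A'^2)_{ij}/n'$ is uniformly close to $(B\,\mathrm{diag}(\pi)B)_{z'_iz'_j}$ for $i\ne j$. Thus $A'$ determines its hidden partition with probability tending to one, uniformly for $\theta$ near $\theta^*$.

Label the recovered classes uniformly at random among the labelings whose empirical class sizes and block densities lie in a small fixed neighborhood of $\theta^*$. With probability tending to one, these differ from the true labeling by exactly the permutations $g$ that fix $\theta^*$. Such permutations preserve $V$.

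Let $\tilde B$ be the resulting block densities, and consider the statistic $n(\tilde B-B(\hat z))$. Pass to a subsequence on which each $n(gB(\hat z)-B(\hat z))$ converges or tends to infinity. By the central limit theorem, the law of the statistic under either predictive converges vaguely to a finite measure convolved with $\mathcal N(0,(1+c_0^{-2})V^{-1})$.

For VB, this finite measure has at most $K!$ atoms. For the exact posterior, the identity permutation already contributes infinitely many atoms. Convolution with a normal law is injective, so the two limits differ. Hence the numerator has a positive lower limit almost surely, and $\mathcal R_n$ does not tend to zero in probability. ∎

## F Proof of Theorem 5

We use two facts about maximizers $(\tau,B)$ of $M$.

- **(P1)** If $W_j\to W$ in $L^1$, then weak limit points of optimal labelings for $W_j$ are optimal for $W$. If the limit is hard and has no empty class, then $\tau_j$ converges in $L^1$ and $B_j$ converges. This is the compactness argument of Lemma 6.
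- **(P2)** The entries of $B$ are the block averages of $W$. For almost every $u$, $\tau(u)$ is supported on the labels that maximize the scores $h_a(u)$ computed from $(\tau,B)$. These are the first-order conditions.

Let $\mathcal G\subset\mathcal W$ be the set on which Assumptions 1–3 hold. For $W\in\mathcal G$ the scores are continuous, so $\sigma$ changes only at the $t_s$. Thus $r\ge K-1$.

*Step 1: $\mathcal G$ is open.* Let $W_j\to W\in\mathcal G$. By (P1), after relabeling, the scores of any maximizer for $W_j$ converge in $C^1$ to those of $W$. By (P2), its labeling is $\sigma_y$ with $y\to0$, and it satisfies Assumption 2.

The function $(y,B)\mapsto M(\sigma_y,B)$ converges in $C^2$. So its Hessian is negative definite on a fixed neighborhood of $(0,B^*)$. This gives Assumptions 1 and 3. It also shows that the maximizer is the only critical point in that neighborhood.

*Step 2: polynomials.* We claim that for a nonconstant polynomial $W$, every maximizer has $K$ nonempty classes, each a finite union of intervals, and $B$ has distinct rows.

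Take a maximizer, discard its empty classes, and merge the classes with equal rows. For two remaining labels $a\ne b$,
$$
\int\tau_a(h_a-h_b)=\pi_a\sum_c\pi_c\,\mathrm{KL}(B_{ac}\|B_{bc})>0 .
$$
So $h_a-h_b$ is a nonzero polynomial. By (P2), the labeling is hard and has finitely many intervals.

If a label is left over, give it to any measurable subset $S$ of a class $a$. By strict convexity of $p\mapsto\ell(p,p)$, this increases $M$ unless $\iint_{S\times S}(W-B_{aa})=0$. If that holds for every $S$, then $W$ is constant on a square, and hence constant. This proves the claim.

*Step 3: invertible logits.* We claim that near any nonconstant polynomial $W_0\in\mathcal W$ there is a polynomial with a maximizer whose matrix $\Theta=(\operatorname{logit}B_{ab})$ is invertible.

Let $X_{aj}=\int\tau_a(u)u^j\,du$ for $0\le j\le d$. By Step 2 and weak compactness, for large $d$ the matrix $X$ has rank $K$ at every maximizer for $W_0$. By (P1), the same is true in a neighborhood of $W_0$.

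Identify a polynomial of degree at most $d$ in each variable with its symmetric coefficient matrix $\mathsf W$. Then $M=\frac12\langle\mathsf W,\mathsf S\rangle$ plus terms free of $\mathsf W$, where $\mathsf S=X^\top\Theta X$. So $\Phi(\mathsf W)=\max M$ is convex, and $\mathsf S/2$ is a subgradient for every maximizer. By Alexandrov's theorem [8], $\Phi$ has a second-order expansion at almost every point.

Among these points in the neighborhood, choose $\mathsf W$ so that $k=\operatorname{rank}\mathsf S=\operatorname{rank}\Theta$ is largest. Suppose $k<K$. Take $e\ne0$ with $\Theta e=0$, and $f$ with $Xf=e$. Then $\mathsf Sf=0$.

Replacing $\mathsf W$ by $\mathsf W+\epsilon ff^\top$ and $\Theta$ by $\Theta+tee^\top$ changes $M$ by $\frac12\epsilon t|e|^4-O(t^2)$. Hence
$$
\Phi(\mathsf W+\epsilon ff^\top)\ge\Phi(\mathsf W)+c_0\epsilon^2 .
$$
By convexity, every subgradient $\mathsf S_\epsilon/2$ at $\mathsf W+\epsilon ff^\top$ satisfies $f^\top\mathsf S_\epsilon f\ge c_0\epsilon$.

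Choose this subgradient as a limit of gradients at Alexandrov points, so that its rank is at most $k$. The second-order expansion at $\mathsf W$ and convexity give $\mathsf S_\epsilon=\mathsf S+O(\epsilon)$. The Schur complement of $\mathsf S_\epsilon$ on $\ker\mathsf S$ must vanish, so $f^\top\mathsf S_\epsilon f=O(\epsilon^2)$. This is a contradiction, so $k=K$.

*Step 4: $\mathcal G$ is dense.* Let $W$ and its maximizer $(\sigma,B)$ be as in Step 3. We construct $W'\in\mathcal G$ with the same maximizer.

For $p\in(0,1)^K$, let $k_a(p)=\sum_c\pi_c\,\ell(p_c,B_{ac})$. The region where $k_a$ is strictly largest is open and convex, and it contains row $a$ of $B$. At a change point $t_s$ of $\sigma$, the vector $(w_c(t_s)/\pi_c)_c$ makes both $k_{a_s}$ and $k_{b_s}$ maximal. The affine map $p\mapsto(k_a(p))_a$ is invertible, so at some nearby vector only these two are maximal.

We can therefore choose a smooth path $p_s:\mathbb R\to(0,1)^K$ with three properties:

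- It equals row $a_s$ on $(-\infty,-1]$ and row $b_s$ on $[1,\infty)$.
- The unique best label is $a_s$ at negative times and $b_s$ at positive times.
- These two scores cross transversally at time zero, above all the others.

For small $\rho$, let $P(u)=p_s((u-t_s)/\rho)$ on the layers $|u-t_s|\le\rho$. Elsewhere let $P(u)$ be row $\sigma(u)$ of $B$. Let $E(u)$ be a smooth simplex-valued function that equals $e_{\sigma(u)}$ off the layers and has derivative $O(1/\rho)$. Consider
$$
P(u)^\top E(v)+E(u)^\top P(v)-E(u)^\top BE(v).
$$
This symmetric function equals $P(u)_{\sigma(v)}$ when $v$ is off the layers. Clip it smoothly into a compact subinterval of $(0,1)$, changing it only where both arguments lie in layers.

Its block averages are $B+O(\rho)$. Its scores under $(\sigma,B)$ are $k_a(P(u))+O(\rho)$, with an error $O(1)$ in the derivative. The linear functionals
$$
W\mapsto\iint_{\sigma(u)=a,\ \sigma(v)=b}W\quad(a\le b),\qquad W\mapsto\int\kappa_{s,\sigma(v)}W(t_s,v)\,dv\quad(s\le r)\tag{17}
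$$
are linearly independent on smooth symmetric functions. So we can add fixed smooth functions, with coefficients $O(\rho)$, to make the block averages exactly $B$ and to put the ties exactly at the $t_s$. Call the result $W'$.

For small $\rho$, the pair $(\sigma,B)$ satisfies Assumption 2 for $W'$. It also satisfies Assumption 3, because $\gamma_s\asymp1/\rho$ and $Q=O(1)$.

It remains to check Assumption 1. As $\rho\to0$, $W'$ converges in $L^1$ to $B_{\sigma(u)\sigma(v)}$. The rows of $B$ are distinct, so $(\sigma,B)$ is the unique maximizer for this step graphon. By (P1), the scores of any maximizer for $W'$ are $k_a(P(u))+o(1)$, with an error $o(1/\rho)$ in the derivative. By (P2), its labeling is $\sigma_y$ with $y=o(\rho)$.

On the set $|y|\le c_0\rho$, $|B'-B|\le c_0$, the function $M(\sigma_y,B')$ is strictly concave, and $(0,B)$ is a critical point. So $(\sigma,B)$ is the unique maximizer, and $W'\in\mathcal G$.

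Now consider $(1-\epsilon)W+\epsilon W'$. The objective $M$, the scores at $(\sigma,B)$, and the Hessian in $(y,B)$ are all affine in the graphon. The inequalities in Assumptions 1–3 hold weakly for $W$, because $(\sigma,B)$ is a maximizer, and strictly for $W'$. So this mixture lies in $\mathcal G$ for every $\epsilon\in(0,1)$. Polynomials are dense in $\mathcal W$, and hence $\mathcal G$ is dense.

*Step 5: Assumption 4.* Let $W\in\mathcal G$, and let $B'$ be close to $B^*$. The functionals (17) remain independent when $\kappa$ is computed from $B'$. So a small perturbation of $W$ makes $(\sigma,B')$ a critical point. By Step 1, it is then the maximizer.

Thus $W\mapsto B^*$ is locally a continuous open map. The matrices that violate Assumption 4 lie in a countable union of hyperplanes in the logit coordinates. Their preimage is meager in $\mathcal G$, which completes the proof. ∎
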